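\documentclass[aip,jmp]{revtex4-1}
\usepackage{amsfonts,amsmath,amsthm,hyperref}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\Cyn}{C_{\rm yn}}
\newcommand{\CH}{C_{\rm Hol}}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{The classical cost of a single ``yes-no'' measurement on a product codeword}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A bisection decoder reaches the Holevo bound through collective measurements which tell whether the codeword lies in one or the other of two sets. We ask how much one-way classical communication, with shared randomness, can replace the quantum channel when the receiver makes one such measurement and chooses the two sets after the transmission. The classical receiver may err with any fixed probability below $1/2$ and above twice the quantum error, which is a positive constant. For classical-quantum channels with a finite alphabet we prove that the optimal rate exists, does not depend on these errors, and obeys a variational formula. For distinct pure states it is the logarithm of the alphabet size, however close the states are. In finite dimension it exceeds the Holevo capacity whenever an optimal ensemble contains two non-commuting states. For coherent-state codewords with received energy at most $P$ per mode, in thermal noise of $N>0$ photons, the rate is exactly $\log\big(1+P/\sqrt{N(N+1)}\big)$.
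\end{abstract}

\maketitle

\section{Introduction}

The Holevo capacity $\CH$ is the largest rate at which messages can be recovered from product codewords~\cite{holevo1,holevo2,sw}. Reaching it generally takes collective measurements, and several decoders break these into binary steps~\cite{lgm,sen,wg}. In the bisection decoder of Rosati and Giovannetti~\cite{rg}, each step is a ``yes-no'' measurement that places the codeword in one of two sets. Their analysis treats this step as a black box and leaves open how demanding it is.

One way to measure the power of the black box is to count the classical bits needed to do its job. If the bisections are fixed in advance and identify the whole message, the sender need only transmit the label of the message, and the count is at most $\CH$ per signal. A receiver who holds quantum states, however, can postpone the choice of the two sets, and his possible questions need not be jointly answerable. A classical substitute has to serve all of them. For a classical channel this freedom is worth nothing, since the channel can be simulated at its capacity~\cite{bsst}. For a quantum channel it defines a new rate, which we call the \emph{yes-no capacity} $\Cyn$.

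Several earlier results bear on this rate. Quantum messages can be exponentially shorter than classical ones for Boolean promise problems~\cite{raz,gkkrw}. These protocols use entangled qubits, or coherent pulses whose amplitude decreases with the size of the problem~\cite{al}, and they do not determine the rate of a fixed channel. Montina, Pfaffhauser and Wolf found the cost of simulating many channel uses when each output is measured separately~\cite{mpw}. Collective measurements on product states appear in the Pusey--Barrett--Rudolph theorem~\cite{pbr} and in the exclusion game built on it~\cite{pjo,liu}. That game has linear classical cost, but its answers are $m$-bit strings, and the lower bound is known for an error of at most $(n+1)^{-m}$. It says nothing about a single bit with constant error.

In this paper we prove a coding theorem for $\Cyn$ on finite alphabets (Theorem~\ref{th:coding}), and use it to obtain three results.
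\begin{itemize}
\item For coherent states in thermal noise of $N>0$ photons, with received energy at most $P$ per mode,
\begin{equation}\label{main}
\Cyn=\log\left(1+\frac{P}{\sqrt{N(N+1)}}\right)
\end{equation}
(Theorem~\ref{th:thermal}). Heterodyne detection sees Gaussian noise of variance $N+1$. We show that every yes-no measurement on any number of modes can be imitated, with at most twice its error, from the output of a fictitious heterodyne detector with noise $\sqrt{N(N+1)}$, and that no classical substitute has a lower rate.
\item For $d$ distinct pure states, $\Cyn=\log d$ (Theorem~\ref{th:pure}). Thus $n$ binary pulses, however faint, answer Boolean questions for which a classical sender must transmit $n-o(n)$ bits.
\item In finite dimension, $\Cyn>\CH$ whenever a capacity-achieving ensemble contains two non-commuting states (Theorem~\ref{th:holevo}).
\end{itemize}
There is no conflict with the Holevo bound, because the receiver learns only one bit. At any rate below $\Cyn$, the questions that defeat the classical substitute involve a number of signals that does not grow with $n$.

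The proofs compare the quantum channel with classical ones through an ordering of the ``less noisy'' type~\cite{km,watanabe}. Such orderings have been related to $\chi^2$ divergences both classically~\cite{mp} and for quantum channels~\cite{hrs,hirche}, and our Lemma~\ref{criterion} is a statement of that kind. We also use the parity-and-repetition amplification of Sahai and Vadhan~\cite{sv} and the pinning argument of Refs.~\onlinecite{montanari,rt}. Tikku, Berta and Renes~\cite{tbr} had already observed that a parity encoding can favor a quantum receiver over a classical eavesdropper. As a by-product, we show that their example has positive private capacity over its entire parameter range (Corollary~\ref{cor:secret}).

Section~\ref{sec:problem} defines the problem and Sec.~\ref{sec:tools} collects the lemmas. The coding theorem is proved in Sec.~\ref{sec:coding} and applied to the three cases in Sec.~\ref{sec:eval}. Section~\ref{sec:con} discusses what remains open, and the appendices contain the more technical proofs.

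\section{The problem: replacing a yes-no measurement with bits}\label{sec:problem}

A classical-quantum channel $W$ assigns to each letter $a$ of a finite alphabet $\A$ a state $\rho_a$ on a separable Hilbert space. When Alice sends $x\in\A^n$, Bob receives $\rho_x=\rho_{x_1}\otimes\cdots\otimes\rho_{x_n}$. For a real function $\delta$ on $\A^n$ we write $\rho_\delta=\sum_x\delta(x)\rho_x$. Logarithms are natural, and
\begin{equation}
\CH=\max_p\chi(p),\qquad \chi(p)=\sum_ap_aD(\rho_a\|\rho_p).
\end{equation}

A \emph{question} is a pair $(\mathcal S_0,\mathcal S_1)$ of disjoint subsets of $\A^n$. As in a bisection step, $x$ is promised to lie in one of them. The question is \emph{$\epsilon$-answerable} if some test $0\le E\le\mathbf 1$ satisfies
\begin{equation}
\Tr[E\rho_x]\le\epsilon\quad(x\in\mathcal S_0),\qquad \Tr[E\rho_x]\ge1-\epsilon\quad(x\in\mathcal S_1).
\end{equation}

A \emph{classical substitute} of size $M$ works as follows. Alice and Bob share a random variable $U$, independent of $x$. Alice, who does not know the question, sends $f(x,U)\in\{1,\dots,M\}$. For every $\epsilon$-answerable question Bob must have a randomized rule, based on the message and on $U$, which errs with probability at most $\epsilon'$ for each $x\in\mathcal S_0\cup\mathcal S_1$. Any private randomness of Alice can be included in $U$. Let $M_n(\epsilon,\epsilon')$ be the smallest possible size. We assume throughout that
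\begin{equation}\label{errors}
0<2\epsilon<\epsilon'<1/2,
\end{equation}
and we define
\begin{equation}\label{defC}
\Cyn=\lim_{n\to\infty}\frac1n\log M_n(\epsilon,\epsilon').
\end{equation}
Equivalently, $\log M_n$ is the largest public-coin one-way communication complexity, at error $\epsilon'$, of a partial Boolean function that can be computed at error $\epsilon$ by sending one codeword. Indeed, answering questions is one such function, and all the others reduce to it.

We shall compare $W$ with classical channels $V$, which assign to each letter a probability distribution $V_a$, possibly on a continuous space. We define $V_x$ and $V_\delta$ in the same way as $\rho_x$ and $\rho_\delta$, and denote the mutual information by $I(p;V)$. The symbol $\norm{\cdot}_1$ stands both for the trace norm and for the total variation norm of a signed measure. We say that $V$ \emph{emulates} $W$ if
\begin{equation}\label{emul}
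\norm{V_\delta}_1\ge\norm{\rho_\delta}_1^2\qquad\text{for all $m$ and all $\delta:\A^m\to\mathbb R$ with }\sum_x|\delta(x)|\le1 .
\end{equation}
In a binary decision problem, let $\delta$ be the difference of the two weighted hypotheses. The optimal errors are then $(1-\norm{V_\delta}_1)/2$ and $(1-\norm{\rho_\delta}_1)/2$, so Eq.~\eqref{emul} makes the classical error at most twice the quantum one. The noiseless channel always emulates $W$.

Emulation is inherited by sub-alphabets. It is also inherited by processed blocks: if $V$ emulates $W$, then $V^{\otimes m}$ emulates the channel $x\mapsto\Phi(\rho_x)$ on the alphabet $\A^m$, for every quantum channel $\Phi$. This follows from the contractivity of the trace norm.

\section{Mathematical tools}\label{sec:tools}

\subsection{Two quadratic measures of distinguishability}

For a positive trace-class operator $\sigma$ and a bounded operator $B$, put
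\begin{equation}
K_\sigma(B)=\Tr[B^\dagger\sigma^{1/2}B\sigma^{1/2}].
\end{equation}
This is a positive quadratic form in $B$, and $K_\sigma(B)\le\Tr[\sigma B^2]$ when $B$ is Hermitian. It is continuous in $\sigma$ by the Powers--St{\o}rmer inequality $\|\sigma^{1/2}-\tau^{1/2}\|_2^2\le\norm{\sigma-\tau}_1$.

A pair $(\mu,\delta)$ of real functions on $\A^m$ is \emph{admissible} if $\mu\ge0$, $\mu\ne0$, and $|\delta|\le c\mu$ for some $c$. Let $\lambda_i$ be the nonzero eigenvalues of $\rho_\mu$, with eigenvectors $\ket i$. We shall use the classical and quantum $\chi^2$ forms~\cite{petz,temme}
\begin{equation}
F_V(\mu,\delta)=\int\Big(\frac{dV_\delta}{dV_\mu}\Big)^2dV_\mu,\qquad
\kappa(\mu,\delta)=\sum_{i,j}\frac{|\bra i\rho_\delta\ket j|^2}{\sqrt{\lambda_i\lambda_j}} .
\end{equation}
The operator $B_0=\rho_\mu^{-1/2}\rho_\delta\rho_\mu^{-1/2}$ has norm at most $c$, so $\kappa=K_{\rho_\mu}(B_0)$ is finite. The Cauchy--Schwarz inequality gives, for bounded Hermitian $B$,
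\begin{equation}\label{CS}
(\Tr[B\rho_\delta])^2\le\kappa(\mu,\delta)\,K_{\rho_\mu}(B).
\end{equation}
We call the pair \emph{normalized} if $\sum_x\mu(x)=1$ and $\sum_x\delta(x)=0$. Every pair can be normalized without changing the sign of $F_V-\kappa$. Rescaling $\mu$ multiplies both forms by the same factor. Once $\mu$ is a probability distribution, replacing $\delta$ by $\delta-t\mu$ with $t=\sum_x\delta(x)$ lowers both by $t^2$.

\subsection{Lemmas}

The first lemma turns any excess of $\kappa$ over $F_V$ into a bit that Bob reads and the classical channel hides. Lemmas~\ref{amp}, \ref{sample} and~\ref{pin} are proved in Appendix~\ref{app:lemmas}.

\begin{lemma}\label{amp}
(Amplification) Let $(\mu,\delta)$ be a normalized pair with $\kappa(\mu,\delta)>0$, and let $0<\theta<1$ and $\eta>0$. There are an integer $k$, probability distributions $\mu_0,\mu_1$ on $\A^k$ and a test $E$ such that
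\begin{equation}\label{hide}
\Tr[E\rho_{\mu_0}]\le\eta,\qquad\Tr[E\rho_{\mu_1}]\ge1-\eta,\qquad\norm{V_{\mu_1}-V_{\mu_0}}_1\le\eta .
\end{equation}
The last inequality holds for all $V$ with $F_V(\mu,\delta)\le\theta\kappa(\mu,\delta)$.
\end{lemma}

\begin{lemma}\label{criterion}
(Criterion for emulation) $V$ emulates $W$ if and only if $F_V(\mu,\delta)\ge\kappa(\mu,\delta)$ for all $m$ and all admissible pairs on $\A^m$.
\end{lemma}

\begin{proof}
Assume the inequality. Given $\delta\ne0$ as in Eq.~\eqref{emul}, take $\mu=|\delta|$. Then $|dV_\delta/dV_\mu|\le1$, so $F_V\le\norm{V_\delta}_1$. Equation~\eqref{CS} with $B=\operatorname{sign}\rho_\delta$ gives $\kappa\ge\norm{\rho_\delta}_1^2$, which is the familiar bound for the pretty good measurement~\cite{bk}. Hence Eq.~\eqref{emul} holds.

If instead $F_V<\kappa$ for some pair, normalize it and apply Lemma~\ref{amp}. The function $\delta'=(\mu_1-\mu_0)/2$ has $\norm{\rho_{\delta'}}_1\ge1-2\eta$ and $\norm{V_{\delta'}}_1\le\eta/2$. This violates Eq.~\eqref{emul} for small $\eta$.
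\end{proof}

The next lemma is the standard simulation of a classical channel by rejection sampling~\cite{bsst,hjmr}.

\begin{lemma}\label{sample}
(Sampling) Let $\{Q_x\}$ be distributions with densities with respect to a distribution $Q$, and suppose that $Q_x[dQ_x/dQ>\Lambda]\le\eta$ for all $x$. With shared randomness and a message of $M$ values, Alice can give Bob a sample whose law is within total variation distance $\eta+e^{-M(1-\eta)/\Lambda}$ of $Q_x$.
\end{lemma}

Finally, we need to know how an arbitrary classical message looks on a few random positions. Fix a distribution $p$ on $\A$ with full support and a rate $R\ge0$. Let $\mathcal Q(p,R)$ be the set of probability measures $Q$ on the simplex of distributions $\pi$ on $\A$ such that
\begin{equation}\label{Qset}
\int\pi\,dQ=p,\qquad\int D(\pi\|p)\,dQ\le R .
\end{equation}
This set is compact in the weak topology. Each of its elements defines a channel $V^Q_a(d\pi)=(\pi_a/p_a)Q(d\pi)$, for which $I(p;V^Q)=\int D(\pi\|p)\,dQ\le R$.

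\begin{lemma}\label{pin}
(Local view of a message) For each $n$ in an infinite sequence, let $X\sim p^{\otimes n}$ and $Z=(f(X,U),U)$, where $f$ takes at most $e^{nR}$ values. Fix $k$ and $\delta:\A^k\to\mathbb R$, and put $\varphi=\delta/p^{\otimes k}$. Then
\begin{equation}
\limsup_{n}\ \Ex_T\,\Ex\big|\Ex[\varphi(X_T)|Z]\big|\le\max_{Q\in\mathcal Q(p,R)}\big\|V^Q_\delta\big\|_1,
\end{equation}
where $\Ex_T$ is the uniform average over ordered $k$-tuples of distinct positions.
\end{lemma}

\section{The yes-no capacity}

\subsection{A coding theorem}\label{sec:coding}

\begin{theorem}[Coding theorem]\label{th:coding}
Let $W$ have a finite alphabet. For all $\epsilon,\epsilon'$ obeying Eq.~\eqref{errors}, the limit~\eqref{defC} exists and
\begin{equation}\label{formula}
\Cyn=\sup_p\ \inf\{I(p;V):V\text{ emulates }W\},
\end{equation}
where $p$ ranges over the distributions with full support. For every rate below this value there is an integer $k$ such that, for all large $n$, every substitute of that rate fails on some $\epsilon$-answerable question that depends on only $k$ letters.
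\end{theorem}

\begin{proof}
Call $C^*$ the right-hand side of Eq.~\eqref{formula}.

\emph{Part i): a substitute of rate $C^*$.} Fix $0<\gamma<1$. Alice first sends the type (empirical distribution) $t$ of $x$, at a cost $O(\log n)$. Put $p_a=(1-\gamma)t_a+\gamma/|\A|$, and let $V$ be an emulating channel, agreed in advance for this type, with $I(p;V)\le C^*+\gamma$.

Suppose that Bob has a sample of $V_x$. Take an $\epsilon$-answerable question and any prior $\mu$ on the words of type $t$ in $\mathcal S_0\cup\mathcal S_1$. Let $\delta=\mu$ on $\mathcal S_1$ and $\delta=-\mu$ on $\mathcal S_0$. Then $\norm{\rho_\delta}_1\ge\Tr[(2E-\mathbf 1)\rho_\delta]\ge1-2\epsilon$, so by Eq.~\eqref{emul} some classical rule has average error at most $2\epsilon$. The error vectors of randomized rules form a convex set in finite dimension. By the minimax theorem, a single rule has error at most $2\epsilon+1/n$ on each of these words.

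It remains to deliver the sample. Under $V_a$, the variable $\log(dV_a/dV_p)$ is at most $\log(|\A|/\gamma)$, and it lies below $-u$ with probability at most $e^{-u}$. Its variance is thus bounded in terms of $|\A|$ and $\gamma$ alone. Moreover,
\begin{equation}
D(V_x\|V_p^{\otimes n})=n\sum_at_aD(V_a\|V_p)\le\frac{n(C^*+\gamma)}{1-\gamma}.
\end{equation}
By Chebyshev's inequality, Lemma~\ref{sample} applies with $\log\Lambda=n(C^*+\gamma)/(1-\gamma)+n^{2/3}$ and $M=\lceil n\Lambda\rceil$, and its error tends to zero uniformly in $x$. Since $\epsilon'>2\epsilon$, we have a valid substitute for large $n$. Letting $\gamma\to0$ gives $\limsup_n\frac1n\log M_n\le C^*$.

\emph{Part ii): no substitute of lower rate.} Let $0\le R<C^*$, and choose $p$ for which the infimum in Eq.~\eqref{formula} exceeds $R$. No channel $V^Q$ with $Q\in\mathcal Q(p,R)$ emulates $W$. By Lemma~\ref{criterion}, for each such $Q$ there are a normalized pair and a $\theta<1$ with $F_{V^Q}(\mu,\delta)<\theta\kappa(\mu,\delta)$. This inequality persists in a neighborhood of $Q$. Indeed,
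\begin{equation}
F_{V^Q}(\mu,\delta)=\int\frac{\big(\sum_x\delta(x)\ell_x\big)^2}{\sum_x\mu(x)\ell_x}\,dQ^{\otimes m},\qquad
\ell_x=\prod_{i=1}^m\frac{\pi_i(x_i)}{p(x_i)},
\end{equation}
and the integrand, with $0/0=0$, is bounded and continuous because $|\delta|\le c\mu$. By compactness, finitely many such neighborhoods, say $J$, cover $\mathcal Q(p,R)$.

Apply Lemma~\ref{amp} to each of the $J$ pairs with error $\eta/J$, obtaining distributions $\mu^j_0,\mu^j_1$. Encode a bit $b$ by drawing $b_1,\dots,b_J$ uniformly subject to $b_1\oplus\cdots\oplus b_J=b$, and then drawing the $j$-th block from $\mu^j_{b_j}$. Call $\mu_b$ the resulting distribution and $k$ its total length. Let $E$ be the test that returns the parity of the $J$ outcomes. It errs with probability at most $\eta$ under each $\mu_b$. Since
\begin{equation}
\mu_1-\mu_0=\pm2^{1-J}\bigotimes_{j=1}^J(\mu_1^j-\mu_0^j),
\end{equation}
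the bit is hidden as soon as one block is hidden. Therefore Eq.~\eqref{hide} holds for every $V^Q$ with $Q\in\mathcal Q(p,R)$.

Let $\mathcal G_b$ be the set of $u\in\A^k$ for which $E$, applied to $\rho_u$, returns $b$ with probability at least $1-\epsilon$. Markov's inequality gives $\mu_b(\mathcal G_b)\ge1-\eta/\epsilon$. For each $k$-tuple $T$ of positions, the sets $\mathcal S_b=\{x:x_T\in\mathcal G_b\}$ form an $\epsilon$-answerable question.

Suppose that substitutes of size at most $e^{nR}$ answer all these questions for infinitely many $n$. Let $\mathbb P^T_b$ be the law of $Z=(f(x,U),U)$ when $x_T\sim\mu_b$ and the other letters are drawn independently from $p$. Bob errs with probability at most $\epsilon'+\eta/\epsilon$ under each of the two laws. Hence, with $X\sim p^{\otimes n}$ and $\varphi=(\mu_1-\mu_0)/p^{\otimes k}$,
\begin{equation}\label{contra}
2(1-2\epsilon'-2\eta/\epsilon)\le\norm{\mathbb P^T_1-\mathbb P^T_0}_1=\Ex\big|\Ex[\varphi(X_T)|Z]\big| .
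\end{equation}
By Lemma~\ref{pin}, the average of the right-hand side over $T$ is at most $\eta+o(1)$. For small $\eta$ this contradicts $\epsilon'<1/2$.
\end{proof}

\subsection{Evaluation of the capacity}\label{sec:eval}

The channel $V$ in Eq.~\eqref{formula} acts on one letter, but the condition that it emulate $W$ involves all block lengths. In the first two cases below we remove this difficulty and obtain closed formulas.

\subsubsection{Case 1: coherent states in thermal noise}

Let $D(x)=\exp(xa^\dagger-\bar xa)$ and $\rho_x=D(x)\rho_0D(x)^\dagger$ for $x\in\mathbb C$, where $\rho_0$ is the thermal state with mean photon number $N$. These are the outputs of a phase-insensitive Gaussian channel fed with coherent states, $x$ being the received amplitude. The definitions of Sec.~\ref{sec:problem} apply with $\A^n$ replaced by the ball $\{x\in\mathbb C^n:\sum_i|x_i|^2\le nP\}$. Put
\begin{equation}
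\nu=\sqrt{N(N+1)} .
\end{equation}

\begin{theorem}[Thermal noise]\label{th:thermal}
For $N>0$, $P>0$ and all $\epsilon,\epsilon'$ obeying Eq.~\eqref{errors}, the limit~\eqref{defC} exists and $\Cyn=\log(1+P/\nu)$.
\end{theorem}

For comparison, heterodyne detection gives the rate $\log(1+P/(N+1))$. The Holevo capacity~\cite{ggch} can be written as
\begin{equation}
\CH=\int_0^1\log\Big(1+\frac P{N+u}\Big)du .
\end{equation}
As $P\to0$ the ratio $\Cyn/\CH$ tends to $1/[\nu\log(1+1/N)]$, which diverges as $N\to0$.

The upper bound rests on a choice of operator ordering, in the sense of Cahill and Glauber~\cite{cg}, for which $K$ becomes a classical second moment. The following lemma is proved in Appendix~\ref{app:symbol}.

\begin{lemma}\label{symbol}
(Gaussian symbol) Let $N\ge0$, and let $g\in\mathbb C^n$ have independent circular Gaussian entries with $\Ex|g_i|^2=\nu$. To the displacement $D(\xi)$, $\xi\in\mathbb C^n$, assign the function
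\begin{equation}\label{hdef}
h_{D(\xi)}(z)=\exp\big[\xi\cdot\bar z-\bar\xi\cdot z-(N+\tfrac12-\nu)|\xi|^2\big],
\end{equation}
and extend this assignment linearly to finite combinations $B$. Then, for all $x\in\mathbb C^n$,
\begin{equation}\label{iso}
\Ex\,h_B(x+g)=\Tr[B\rho_x],\qquad\Ex|h_B(x+g)|^2=K_{\rho_x}(B).
\end{equation}
If $N>0$, every test $E$ has a real function $h_E$ that satisfies Eq.~\eqref{iso} for all $x$.
\end{lemma}

The lower bound rests on the next lemma. It says that an emulating channel must estimate the amplitude at least as well as the best linear estimator in Gaussian noise of variance $\nu$. The idea is to nearly fix the sum of many amplitudes. One port of an interferometer then carries almost no modulation, and Bob can probe it at the bare noise level. A classical observer still has to estimate the sum term by term.

\begin{lemma}\label{port}
(Estimation bound) Let $N\ge0$, and let $V$ emulate the thermal channel on a finite alphabet $\A\subset\mathbb R^d$, where $\mathbb R^d$ is the real axis ($d=1$) or the complex plane ($d=2$). Let $X$ be a random letter with covariance matrix $s\mathbf 1_d$, $s>0$, and let $Z$ be the output of $V$. Then
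\begin{equation}
\Gamma:=\operatorname{Cov}\big(\Ex[X|Z]\big)\ge\frac{s^2}{s+\nu/2}\,\mathbf 1_d .
\end{equation}
\end{lemma}

\begin{proof}
We have $0\le\Gamma\le s\mathbf 1_d$. Let $e$ be a unit eigenvector of $\Gamma$ with eigenvalue $\gamma$. We may assume $\gamma<s$. Let $G=\hat G+G'$, where $\hat G$ and $G'$ are independent centered Gaussian vectors with covariances $\Gamma$ and $s\mathbf 1_d-\Gamma$.

\emph{Step 1: passage to a Gaussian channel.} Take $m$ independent copies $(X_i,Z_i)$ and put $Y_m=m^{-1/2}\sum_i(X_i-\Ex X)$. A passive interferometer, followed by discarding all modes but one and by a displacement, maps $\rho_{X_1}\otimes\cdots\otimes\rho_{X_m}$ to $\rho_{Y_m}$. So $V^{\otimes m}$ emulates this one-mode channel.

Let $w\ge|u|$ be smooth functions of compact support on $\mathbb R^d$. Apply Lemma~\ref{criterion} and Eq.~\eqref{CS} to the one-mode channel, with $\mu$ and $\delta$ equal to the law of $(X_1,\dots,X_m)$ multiplied by $w(Y_m)$ and by $u(Y_m)$. For every bounded Hermitian $B$ we get
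\begin{equation}\label{finite}
\big(\Tr\big[B\,\Ex\,u(Y_m)\rho_{Y_m}\big]\big)^2\le
\Ex\left[\frac{\Ex[u(Y_m)|Z^m]^2}{\Ex[w(Y_m)|Z^m]}\right]K_{\Ex\,w(Y_m)\rho_{Y_m}}(B).
\end{equation}

Now let $m\to\infty$. The vector $Y_m$ converges in law to $G$, and $y\mapsto\rho_y$ is continuous in trace norm. Hence the two averaged operators converge in trace norm. The vector $\hat Y_m=\Ex[Y_m|Z^m]$ converges in law to $\hat G$. Given $Z^m$, the difference $Y_m-\hat Y_m$ is a sum of independent centered vectors of size $O(m^{-1/2})$, and its covariance tends almost surely to $s\mathbf 1_d-\Gamma$. Lindeberg's replacement argument therefore gives
\begin{equation}
\Ex[w(Y_m)|Z^m]-\bar w(\hat Y_m)\to0\quad\text{almost surely},\qquad\bar w(y)=\Ex\,w(y+G'),
\end{equation}
and likewise for $u$. The function $a^2/b$ is uniformly continuous on $|a|\le b\le\max w$. Thus Eq.~\eqref{finite} becomes
\begin{equation}\label{limit}
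\big(\Tr\big[B\,\Ex\,u(G)\rho_G\big]\big)^2\le F\,K_{\Ex\,w(G)\rho_G}(B),\qquad
F=\Ex\left[\frac{\Ex[u(G)|\hat G]^2}{\Ex[w(G)|\hat G]}\right].
\end{equation}

\emph{Step 2: two nearby amplitudes.} Let $\beta$ be a random vector with a smooth density of compact support, whose components along $e$ and orthogonal to $e$ are independent. Let $b_\pm$ be the density of $\pm te+\beta$. Choose $w$ and $u$ so that their products with the density of $G$ are $(b_++b_-)/2$ and $(b_+-b_-)/2$. Then $F$ is the mean square of the posterior expectation of a uniform sign, when $\pm te+\beta$ is sent through the channel $G\to\hat G$.

Only the component along $e$ carries information on the sign. On that component the channel is, up to a rescaling, the addition of Gaussian noise of variance $v$, where
\begin{equation}\label{vdef}
\frac1v=\frac{\gamma}{s(s-\gamma)} .
\end{equation}
Revealing $\beta$ can only increase $F$, and the posterior expectation is then $\tanh(ty/v)$, with $y$ Gaussian of mean $\pm t$ and variance $v$. Therefore $F\le t^2/v+t^4/v^2$. This also holds for $\gamma=0$, where $F=0$. Shrinking $\beta$ to zero in Eq.~\eqref{limit} gives
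\begin{equation}\label{twopoint}
\tfrac14\big(\Tr[B(\rho_{te}-\rho_{-te})]\big)^2\le\Big(\frac{t^2}v+\frac{t^4}{v^2}\Big)K_{(\rho_{te}+\rho_{-te})/2}(B).
\end{equation}

Choose $B$ to be the Hermitian combination of $D(\pm i\omega e/2)$ whose symbol is $h_B(z)=\sin(\omega\operatorname{Re}\bar ez)$. By Lemma~\ref{symbol},
\begin{equation}
\Tr[B\rho_{te}]=e^{-\omega^2\nu/4}\sin\omega t,\qquad K_{\rho_0}(B)=\tfrac12\big(1-e^{-\omega^2\nu}\big).
\end{equation}
Divide Eq.~\eqref{twopoint} by $t^2\omega^2$, and let first $t\to0$ and then $\omega\to0$. The result is $1\le\nu/(2v)$. By Eq.~\eqref{vdef}, this is $\gamma\ge s^2/(s+\nu/2)$. For $N=0$ it shows that $\gamma<s$ is impossible.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:thermal}]
\emph{Upper bound.} Suppose that Bob has $z=x+g$. Given a test $E$, he computes $h=h_E(z)$ and answers $1$ with probability $\min\{1,2h^2\}$. He then answers $0$ with probability at most $2(1-h)^2$, because $2h^2+2(1-h)^2\ge1$. From Eq.~\eqref{iso} and $K_{\rho_x}(E)\le\Tr[E\rho_x]$ we obtain, for every $x$,
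\begin{equation}\label{twice}
\Pr[\text{answer }1]\le2\Tr[E\rho_x],\qquad\Pr[\text{answer }0]\le2\Tr[(\mathbf 1-E)\rho_x].
\end{equation}
To deliver $z$, use Lemma~\ref{sample} with a centered Gaussian reference of variance $P+\nu$ per mode. The log-likelihood ratio is
\begin{equation}
n\log(1+P/\nu)+\frac{|z|^2}{P+\nu}-\frac{|z-x|^2}{\nu}.
\end{equation}
For $|x|^2\le nP$ its mean is at most $n\log(1+P/\nu)$ and its variance is $O(n)$, uniformly in $x$. As in Theorem~\ref{th:coding}, this gives a substitute of rate $\log(1+P/\nu)+o(1)$.

\emph{Lower bound.} Fix $0<P'<P$ and an integer $J$. Put $c^2=P'/(2J)$ and
\begin{equation}
X=c\sum_{j=1}^J(\xi_j+i\xi_j'),
\end{equation}
where $\xi_j,\xi_j'$ are independent uniform signs. Let $p$ be the law of $X$ and $\A$ its finite support. Let $V$ emulate the thermal channel on $\A$, with output $Z$.

Condition on the first $j-1$ pairs of signs, and let $r=J-j+1$. Then $X$ has covariance $rc^2\mathbf 1_2$. Since $Z$ depends on the signs only through $X$, symmetry shows that $\Ex[\xi_j+i\xi_j'|Z]$ equals $(\Ex[X|Z]-\Ex X)/(rc)$ under this conditioning. By Lemma~\ref{port}, both $\Ex[\xi_j|Z]$ and $\Ex[\xi_j'|Z]$ have mean square at least $c^2/(rc^2+\nu/2)$.

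By Pinsker's inequality, the information that $Z$ carries on a uniform sign is at least half this mean square. The information on two independent signs is at least the sum of the two. The chain rule gives
\begin{equation}\label{riemann}
I(p;V)\ge\sum_{r=1}^J\frac{c^2}{rc^2+\nu/2}=\sum_{r=1}^J\frac{P'/J}{\nu+rP'/J}.
\end{equation}

Now repeat Part ii) of the proof of Theorem~\ref{th:coding} with this $p$ and any $R$ below the right-hand side. Intersect the sets $\mathcal S_b$ with the energy ball, and extend Alice's encoder arbitrarily outside it. Since $\Ex|X|^2=P'<P$ and $k$ is fixed, the random words leave the ball with probability $o(1)$. This adds only $o(1)$ to Eq.~\eqref{contra}. Hence $\liminf_n\frac1n\log M_n$ is at least the sum in Eq.~\eqref{riemann}, which tends to $\log(1+P/\nu)$ as $J\to\infty$ and $P'\to P$.
\end{proof}

\subsubsection{Case 2: pure states}

At $N=0$, Lemma~\ref{port} leaves no room for classical noise. This lets us identify all the finite-dimensional channels for which Alice cannot do better than sending $x$ itself.

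\begin{theorem}[No compression]\label{th:pure}
Let $W$ have a finite alphabet and finite-dimensional outputs. Then $\Cyn=\log|\A|$ if and only if no two of the supports of the $\rho_a$ share a nonzero vector. In particular, this holds whenever the $\rho_a$ are distinct pure states.
\end{theorem}

\begin{proof}
Let $\Pi_a$ be the projector on the support of $\rho_a$. Suppose that the supports of $\rho_a$ and $\rho_b$ meet only in zero, so that $\norm{\Pi_a\Pi_b}<1$. Choose $\alpha>0$ such that the overlap $c=e^{-2\alpha^2}$ of the coherent states $\ket{\pm\alpha}$ exceeds $\norm{\Pi_a\Pi_b}$. Since $\Pi_a\Pi_b/c$ is a contraction, there are isometries $U_a,U_b$ from the two supports into a common space with $U_a^\dagger U_b=\Pi_a\Pi_b/c$. The map
\begin{equation}
\psi+\phi\mapsto\ket\alpha\otimes U_a\psi+\ket{-\alpha}\otimes U_b\phi,\qquad\psi=\Pi_a\psi,\quad\phi=\Pi_b\phi,
\end{equation}
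is then an isometry on the sum of the supports. Discarding the second factor gives a channel that maps $\rho_a,\rho_b$ to $\ket{\pm\alpha}$.

So if $V$ emulates $W$, its restriction to $\{a,b\}$ emulates these two coherent states. Apply Lemma~\ref{port} with $N=0$, $d=1$ and $X$ uniform on $\{\pm\alpha\}$. It says that $\Ex[X|Z]$ has the same variance as $X$. Thus $Z$ determines $X$, and $V_a,V_b$ are mutually singular. If this is true of all pairs, then $I(p;V)=H(p)$, and Theorem~\ref{th:coding} gives $\Cyn=\log|\A|$.

Conversely, suppose that two supports contain a unit vector $\psi$. Then $\rho_a,\rho_b\ge t\ket\psi\bra\psi$ for some $0<t<1$. Let $V$ output a special symbol with probability $t$ on the inputs $a$ and $b$, and output its input in all other cases. The channel $W$ is $V$ followed by a state preparation, so $V$ emulates $W$. Therefore $\Cyn\le\max_pI(p;V)<\log|\A|$.
\end{proof}

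A qubit has arbitrarily many distinct pure states. It follows that no constant number of bits per qubit can replace $n$ unentangled qubits, even when they are read by a single yes-no measurement with constant error. The same argument has a consequence for secrecy.

\begin{corollary}\label{cor:secret}
Consider a binary-input wiretap channel in which Bob receives one of two distinct pure states. Suppose that the eavesdropper receives the output of a finite classical channel whose two output distributions have overlapping supports. Then the private capacity is positive.
\end{corollary}

\begin{proof}
By the proof above, the eavesdropper's channel does not emulate Bob's. Lemmas~\ref{criterion} and~\ref{amp} give a block that satisfies Eq.~\eqref{hide}. For small $\eta$, the outcome of $E$ carries more information on a uniform bit than the eavesdropper's block does. The difference of the two mutual informations is an achievable private rate per block~\cite{ck}.
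\end{proof}

In the example of Ref.~\onlinecite{tbr}, Bob's states have overlap $r$ and the eavesdropper has an erasure channel with erasure probability $(1-r)^2$. The one-letter private information vanishes for $r\ge0.5424$, and a two-letter code was found there to give a positive rate up to $r\approx0.545$. By Corollary~\ref{cor:secret}, the private capacity is positive for every $r<1$.

\subsubsection{Case 3: non-commuting states}

\begin{theorem}[Comparison with the Holevo capacity]\label{th:holevo}
Let $W$ have a finite alphabet and finite-dimensional outputs. Then $\Cyn\ge\CH$, with equality if all the $\rho_a$ commute. The inequality is strict if some distribution achieving $\CH$ gives positive weight to two letters whose states do not commute.
\end{theorem}

\begin{proof}
Let $V$ emulate $W$, and put $\Delta(q)=I(q;V)-\chi(q)$. This function is continuous on the simplex and vanishes at its vertices. In the relative interior of any face, its second derivative in a direction $\delta$ along that face is $\kappa_0(q,\delta)-F_V(q,\delta)$, where
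\begin{equation}
\kappa_0(q,\delta)=\sum_{i,j}|\bra i\rho_\delta\ket j|^2\,\frac{\log\lambda_i-\log\lambda_j}{\lambda_i-\lambda_j}.
\end{equation}
Here $\lambda_i$ are the nonzero eigenvalues of $\rho_q$, and the quotient is $1/\lambda_i$ when $\lambda_i=\lambda_j$. The logarithmic mean of two distinct positive numbers exceeds their geometric mean. Hence $\kappa_0\le\kappa$, with equality only if $\rho_\delta$ commutes with $\rho_q$. Since $\kappa\le F_V$ by Lemma~\ref{criterion}, $\Delta$ is concave and therefore nonnegative. This proves $\Cyn\ge\CH$. If the states commute, $W$ is a classical channel and emulates itself, which gives equality.

Suppose that $\rho_a$ and $\rho_b$ do not commute. Let $q_t$ give weight $t$ to $a$ and $1-t$ to $b$, and let $\delta=q_1-q_0$. Then $\kappa>\kappa_0$ at $(q_t,\delta)$ for all $0<t<1$. Integrating twice along this edge gives
\begin{equation}
\Delta(q_{1/2})\ge c_{ab}:=\frac12\int_0^1\min\{t,1-t\}\,[\kappa-\kappa_0](q_t,\delta)\,dt>0 .
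\end{equation}
The constant $c_{ab}$ does not depend on $V$. Concavity and nonnegativity give $\Delta(p)\ge2\min\{p_a,p_b\}c_{ab}$. By Theorem~\ref{th:coding},
\begin{equation}
\Cyn\ge\chi(p)+2\min\{p_a,p_b\}\,c_{ab}
\end{equation}
for every $p$ with full support, and by continuity for every $p$.
\end{proof}

\section{Conclusions}\label{sec:con}

We have measured the elementary step of bisection decoding by the classical communication needed to replace it, when the receiver is free to choose the two sets. The resulting rate equals the Shannon capacity for classical channels and can be much larger than the Holevo capacity for quantum ones. For coherent states in thermal noise it is the capacity of a Gaussian channel with noise $\sqrt{N(N+1)}$. For pure states it is the full length of the classical description. Equation~\eqref{twice} also gives a limit on optical receivers that does not depend on the code: no collective yes-no measurement has less than half the error of the best decision made in that Gaussian noise.

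We have not found a closed formula for general mixed states, even with two letters. For them Eq.~\eqref{formula} still involves all block lengths. Our lower bounds concern promise problems, and the number $k$ of signals in the hard questions comes from a compactness argument, so we have no useful estimate of it. Codewords entangled across channel uses are outside the present analysis.

\appendix

\section{Proofs of Lemmas}\label{app:lemmas}

\begin{proof}[Proof of Lemma~\ref{amp}]
Write $\kappa=\kappa(\mu,\delta)$. For an integer $\ell$, put $\sigma=\rho_\mu^{\otimes\ell}$ and $\tau=\rho_\delta^{\otimes\ell}$. Let $\sigma_i$ be the nonzero eigenvalues of $\sigma$. In the corresponding eigenbasis define
\begin{equation}
L_{ij}=\frac{2\tau_{ij}}{\sigma_i+\sigma_j},
\end{equation}
and let $L$ vanish on the kernel of $\sigma$. The operator $L$ is Hermitian. It is bounded because
\begin{equation}
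L=\int_{\mathbb R}\sigma^{it}B_0^{\otimes\ell}\sigma^{-it}\,\frac{dt}{\cosh\pi t},
\end{equation}
which follows from $\int e^{i\omega t}dt/\cosh\pi t=1/\cosh(\omega/2)$. A direct computation gives
\begin{equation}
\Tr[\sigma L]=\Tr\tau=0,\qquad
\Tr[\sigma L^2]=\Tr[\tau L]=\sum_{i,j}\frac{2|\tau_{ij}|^2}{\sigma_i+\sigma_j}=:f_\ell .
\end{equation}

We first show that $f_\ell$ has the same exponential growth as $\kappa^\ell$. Draw a pair $(i,j)$ of eigenvectors of $\rho_\mu$ with probability $|\bra i\rho_\delta\ket j|^2/(\kappa\sqrt{\lambda_i\lambda_j})$, and let $\omega=\log(\lambda_i/\lambda_j)$. This variable is symmetric about zero. For independent copies of it,
\begin{equation}
f_\ell=\kappa^\ell\,\Ex\left[\frac1{\cosh\big((\omega_1+\cdots+\omega_\ell)/2\big)}\right].
\end{equation}
Choose $\Omega$ such that $s=\Pr[|\omega|\le\Omega]>\theta$. Conditioned on $|\omega_j|\le\Omega$ for all $j$, the copies are still independent and symmetric, so $\Ex|\sum_j\omega_j|\le\Omega\sqrt\ell$. Using $1/\cosh y\ge e^{-|y|}$ and Jensen's inequality, we find
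\begin{equation}\label{growth}
f_\ell\ge(s\kappa)^\ell e^{-\Omega\sqrt\ell/2},\qquad\text{and hence}\qquad\frac{(\theta\kappa)^\ell}{f_\ell}\to0 .
\end{equation}

Now put $b^2=2/\eta$ and $t=b/\sqrt{rf_\ell}$, and define
\begin{equation}
\mu_1=(\mu^{\otimes\ell}+t\delta^{\otimes\ell})^{\otimes r},\qquad
\mu_0=(\mu^{\otimes\ell}-t\delta^{\otimes\ell})^{\otimes r}.
\end{equation}
For fixed $\ell$ and large $r$ these are probability distributions. The sum of the $r$ copies of $L$ has mean $\pm b\sqrt{rf_\ell}$. Its variance is at most $r(f_\ell+t|\Tr[\tau L^2]|)$, which is at most $2rf_\ell$ for large $r$. By Chebyshev's inequality, the test that measures the sign of this sum errs with probability at most $2/b^2=\eta$.

On the classical side $F_V$ is multiplicative. The $\chi^2$ divergence of either $V_{\mu_0}$ or $V_{\mu_1}$ from $V_\mu^{\otimes\ell r}$ is therefore
\begin{equation}
\big(1+t^2F_V(\mu,\delta)^\ell\big)^r-1\le\exp\big[b^2(\theta\kappa)^\ell/f_\ell\big]-1 .
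\end{equation}
The bound depends neither on $r$ nor on $V$. By Eq.~\eqref{growth} we can fix $\ell$ so that it is at most $\eta^2/4$, and then choose $r$. Since the total variation norm is at most the square root of the $\chi^2$ divergence, $\norm{V_{\mu_1}-V_{\mu_0}}_1\le\eta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{sample}]
Alice and Bob share $M$ independent samples of $Q$. Alice accepts each with probability $\min\{1,\Lambda^{-1}dQ_x/dQ\}$. She sends the index of the first accepted sample, or any index if there is none. The measure $\min\{Q_x,\Lambda Q\}$ has mass at least $1-\eta$, and the law of an accepted sample is proportional to it. That law is thus within distance $\eta$ of $Q_x$. All samples are rejected with probability at most $e^{-M(1-\eta)/\Lambda}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{pin}]
Let $i_1,i_2,\dots$ be a uniformly random ordering of the positions, independent of $(X,U)$. Let $H_j$ be the average over this ordering of $H(X_{i_{j+1}}|Z,X_{i_1},\dots,X_{i_j})$. The sequence $H_j$ is non-increasing and lies in $[0,\log|\A|]$. For large $n$ there is thus an $\ell\le k\sqrt n$ with
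\begin{equation}
H_\ell-H_{\ell+k}\le\frac{\log|\A|}{\lfloor\sqrt n\rfloor}.
\end{equation}
Put $T'=(i_1,\dots,i_\ell)$, $T=(i_{\ell+1},\dots,i_{\ell+k})$ and $Y=(Z,T',X_{T'})$. Let $\pi_i$ be the law of $X_i$ given $Y$, and let $Q_Y$ be the empirical measure of $\pi_1,\dots,\pi_n$.

By the chain rule, the average relative entropy between the law of $X_T$ given $(Y,T)$ and $\bigotimes_{i\in T}\pi_i$ equals $\sum_{j=0}^{k-1}(H_\ell-H_{\ell+j})$, which tends to zero. By Pinsker's inequality the two laws are close in mean total variation. Also, $T$ can be coupled to $k$ independent uniform positions, with failure probability at most $k(\ell+k)/n$. Jensen's inequality then gives
\begin{equation}\label{pinned}
\Ex_T\,\Ex\big|\Ex[\varphi(X_T)|Z]\big|\le\Ex\big|\Ex[\varphi(X_T)|Y,T]\big|=\Ex\,A(Q_Y)+o(1),
\end{equation}
where
\begin{equation}
A(Q)=\int\Big|\sum_{u\in\A^k}\varphi(u)\prod_{j=1}^k\pi_j(u_j)\Big|\,dQ^{\otimes k}.
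\end{equation}
The functional $A$ is bounded and weakly continuous, and $A(Q)=\|V^Q_\delta\|_1$ on $\mathcal Q(p,R)$.

It remains to check that $Q_Y$ nearly satisfies Eq.~\eqref{Qset}. Its mean is the conditional expectation of the type of $X$, so it tends to $p$ in probability. Given $(U,T')$, the pair $(f(X,U),X_{T'})$ is a function of $X$ with at most $e^{nR}|\A|^\ell$ values. Let $w$ be the conditional probability of the value that occurs. The law of $X$ given $Y$ is $p^{\otimes n}$ conditioned on an event of probability $w$. Since the reference is a product distribution,
\begin{equation}
n\int D(\pi\|p)\,dQ_Y=\sum_iD(\pi_i\|p)\le D\big(\mathrm{law}(X|Y)\,\big\|\,p^{\otimes n}\big)=-\log w .
\end{equation}
With probability at least $1-e^{-\sqrt n}$, we have $-\log w\le nR+\ell\log|\A|+\sqrt n$. So both conditions in Eq.~\eqref{Qset} hold up to $o(1)$, with probability $1-o(1)$. They are continuous conditions on a compact space of measures, and therefore $\limsup_n\Ex\,A(Q_Y)\le\max_{\mathcal Q(p,R)}A$. Together with Eq.~\eqref{pinned}, this proves the lemma.
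\end{proof}

\section{Derivation of the Gaussian symbol}\label{app:symbol}

Here we prove Lemma~\ref{symbol}. Conjugation by $D(x)$ multiplies $D(\xi)$ by the phase $e^{\xi\cdot\bar x-\bar\xi\cdot x}$, and translation by $x$ multiplies $h_{D(\xi)}$ by the same phase. All quantities also factorize over the modes. It is therefore enough to take one mode and $x=0$.

The vector
\begin{equation}
\ket\Psi=\frac1{\sqrt{N+1}}\sum_j\Big(\frac N{N+1}\Big)^{j/2}\ket{j,j}
\end{equation}
satisfies $\Tr[B\rho_0^{1/2}B'\rho_0^{1/2}]=\bra\Psi B\otimes B'^{\,T}\ket\Psi$. It is a centered Gaussian state of two modes $a,b$, with $\langle a^\dagger a\rangle=\langle b^\dagger b\rangle=N$ and $\langle ab\rangle=\nu$. Since $D(\zeta)^T=D(-\bar\zeta)$,
\begin{equation}\label{tmsv}
\Tr\big[D(\xi)^\dagger\rho_0^{1/2}D(\zeta)\rho_0^{1/2}\big]
=\exp\big[-(N+\tfrac12)(|\xi|^2+|\zeta|^2)+\nu(\bar\xi\zeta+\xi\bar\zeta)\big].
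\end{equation}
On the other hand, $\Ex\,e^{\xi\bar g-\bar\xi g}=e^{-\nu|\xi|^2}$, so Eq.~\eqref{hdef} gives
\begin{equation}
\Ex\big[\overline{h_{D(\xi)}(g)}\,h_{D(\zeta)}(g)\big]
=\exp\big[-(N+\tfrac12-\nu)(|\xi|^2+|\zeta|^2)-\nu|\xi-\zeta|^2\big].
\end{equation}
This equals the right-hand side of Eq.~\eqref{tmsv}. The second identity in Eq.~\eqref{iso} follows by sesquilinearity, and the first by taking $\xi=0$.

Now let $N>0$ and let $E$ be a test on $n$ modes. The finite combinations of displacements form an irreducible $*$-algebra. By Kaplansky's density theorem, $E$ is the strong limit of a bounded sequence of Hermitian elements $B_j$ of this algebra. For every $x$,
\begin{equation}
K_{\rho_x}(B_j-E)\le\Tr[\rho_x(B_j-E)^2]\to0 .
\end{equation}
By Eq.~\eqref{iso}, the real functions $h_{B_j}$ form a Cauchy sequence in $L^2$ of the law of $x+g$, for every $x$. These laws are mutually absolutely continuous because $\nu>0$. The limits therefore agree almost everywhere and define one function $h_E$. Both identities pass to the limit. \qed

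\begin{thebibliography}{99}
\bibitem{holevo1} A. S. Holevo, Probl. Peredachi Inf. \textbf{9}, 3 (1973).
\bibitem{holevo2} A. S. Holevo, IEEE Trans. Inf. Theory \textbf{44}, 269 (1998).
\bibitem{sw} B. Schumacher and M. D. Westmoreland, Phys. Rev. A \textbf{56}, 131 (1997).
\bibitem{lgm} S. Lloyd, V. Giovannetti, and L. Maccone, Phys. Rev. Lett. \textbf{106}, 250501 (2011).
\bibitem{sen} P. Sen, arXiv:1109.0802 (2011).
\bibitem{wg} M. M. Wilde and S. Guha, IEEE Trans. Inf. Theory \textbf{59}, 1175 (2013).
\bibitem{rg} M. Rosati and V. Giovannetti, ``Achieving the Holevo bound via a bisection decoding protocol,'' arXiv:1506.04999 (2015).
\bibitem{bsst} C. H. Bennett, P. W. Shor, J. A. Smolin, and A. V. Thapliyal, IEEE Trans. Inf. Theory \textbf{48}, 2637 (2002).
\bibitem{raz} R. Raz, in \textit{Proc. 31st ACM Symposium on Theory of Computing} (1999), p. 358.
\bibitem{gkkrw} D. Gavinsky, J. Kempe, I. Kerenidis, R. Raz, and R. de Wolf, in \textit{Proc. 39th ACM Symposium on Theory of Computing} (2007), p. 516.
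\bibitem{al} J. M. Arrazola and N. L\"utkenhaus, Phys. Rev. A \textbf{90}, 042335 (2014).
\bibitem{mpw} A. Montina, M. Pfaffhauser, and S. Wolf, Phys. Rev. Lett. \textbf{111}, 160502 (2013).
\bibitem{pbr} M. F. Pusey, J. Barrett, and T. Rudolph, Nat. Phys. \textbf{8}, 475 (2012).
\bibitem{pjo} C. Perry, R. Jain, and J. Oppenheim, Phys. Rev. Lett. \textbf{115}, 030504 (2015).
\bibitem{liu} Z.-W. Liu, C. Perry, Y. Zhu, D. E. Koh, and S. Aaronson, ``Doubly infinite separation of quantum information and communication,'' arXiv:1507.03546 (2015).
\bibitem{km} J. K\"orner and K. Marton, in \textit{Topics in Information Theory} (North-Holland, Amsterdam, 1977), p. 411.
\bibitem{watanabe} S. Watanabe, Phys. Rev. A \textbf{85}, 012326 (2012).
\bibitem{mp} A. Makur and Y. Polyanskiy, IEEE Trans. Inf. Theory \textbf{64}, 5704 (2018).
\bibitem{hrs} C. Hirche, C. Rouz\'e, and D. Stilck Fran\c{c}a, Quantum \textbf{6}, 862 (2022).
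\bibitem{hirche} C. Hirche, ``Quantum estimation, channel orders, and private capacity,'' arXiv:2610.03706 (2026).
\bibitem{sv} A. Sahai and S. Vadhan, J. ACM \textbf{50}, 196 (2003).
\bibitem{montanari} A. Montanari, Eur. Trans. Telecommun. \textbf{19}, 385 (2008).
\bibitem{rt} P. Raghavendra and N. Tan, in \textit{Proc. 23rd ACM-SIAM Symposium on Discrete Algorithms} (2012), p. 373.
\bibitem{tbr} A. Tikku, M. Berta, and J. M. Renes, ``Non-additivity in classical-quantum wiretap channels,'' arXiv:2002.06580 (2020).
\bibitem{petz} D. Petz, Linear Algebra Appl. \textbf{244}, 81 (1996).
\bibitem{temme} K. Temme, M. J. Kastoryano, M. B. Ruskai, M. M. Wolf, and F. Verstraete, J. Math. Phys. \textbf{51}, 122201 (2010).
\bibitem{bk} H. Barnum and E. Knill, J. Math. Phys. \textbf{43}, 2097 (2002).
\bibitem{hjmr} P. Harsha, R. Jain, D. McAllester, and J. Radhakrishnan, IEEE Trans. Inf. Theory \textbf{56}, 438 (2010).
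\bibitem{ggch} V. Giovannetti, R. Garc\'ia-Patr\'on, N. J. Cerf, and A. S. Holevo, Nat. Photonics \textbf{8}, 796 (2014).
\bibitem{cg} K. E. Cahill and R. J. Glauber, Phys. Rev. \textbf{177}, 1857 (1969).
\bibitem{ck} I. Csisz\'ar and J. K\"orner, IEEE Trans. Inf. Theory \textbf{24}, 339 (1978).
\end{thebibliography}
\end{document}
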